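# Stochastic Approximations with Measurable State Dependent Noise and Regular Invariant Measures: Convergence and a Sharp Condition on the Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ODE limit of $X_{n+1}=X_n+a_nf(X_n,\xi_n)$, where $f$ is bounded, $X_n$ stays in a compact Euclidean set, and the noise moves by a kernel $P_x$ selected by the current iterate. Kushner and Shwartz proved weak convergence when the kernel is Feller, its invariant measure $\pi_x$ is unique, and the noise is known to be tight. We generalize their theorem, and then treat a class of systems for which none of these three conditions is needed. In this class, $\pi_x$ is ergodic for almost every $x$, both $f$ and the log density of $\pi_x$ are uniformly Lipschitz in $x$, and the initial law has a density with respect to $dx\,\pi_x(d\xi)$. The kernel need only be measurable.

Without any mixing condition, the ODE is followed with probability one for all sufficiently small nonincreasing gains with divergent sum. If a weak Poincaré inequality with rate function $R$ holds, it suffices that the gains lie below a fixed constant and that $a_nt_nR(\kappa t_n)\to0$ for every $\kappa$, where $t_n=\sum_{k<n}a_k\to\infty$. For each $R\ge4$, and among nonincreasing gains with $\inf(n+1)a_n>0$, this condition is also necessary for even weak convergence to hold throughout the class. For bounded $R$ and such gains, it reads $a_n=o(n^{-1/2})$.

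## 1. Introduction

The subject of this paper is the recursion

$$X_{n+1}=X_n+a_nf(X_n,\xi_n),\tag{1.1}$$

in which $\xi_n$ is drawn, given the past, from $P_{X_n}(\xi_{n-1},\cdot)$. If $\pi_x$ is an invariant measure of $P_x$, one expects the iterates, on the time scale $t_n=\sum_{k<n}a_k$, to follow

$$\dot x=\bar f(x),\qquad \bar f(x)=\int f(x,\xi)\,\pi_x(d\xi).\tag{1.2}$$

Kushner and Shwartz [1, Theorem 1] proved this in the sense of weak convergence. They assumed that $P_x(\xi,\cdot)$ is weakly continuous in $(x,\xi)$, that $\pi_x$ is unique for every $x$, and that the noise and certain of its conditional laws are tight. The last condition concerns the coupled process, and has to be established by other means.

Later work has followed two main lines. The occupation measure arguments of [2] to [4] allow controlled noise and set valued dynamics, and some give convergence w.p.1. They keep the continuity of the kernel and the compactness or tightness of the noise. The methods of [5] to [7] use Poisson equations or geometric ergodicity. Thus [6] proves convergence w.p.1 for discontinuous $f$, and the recent paper [7] gives sharp concentration bounds. Both assume a common drift function and a kernel which is Hölder or Lipschitz in $x$. Continuity can be avoided by changing the algorithm so that $x$ is updated more and more rarely; see [8].

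Here the regularity is placed on $\pi_x$ instead of $P_x$. This is natural when $\pi_x$ is known explicitly and the kernel is chosen by a switching rule. The noise step preserves the measure $dx\,\pi_x(d\xi)$, however irregular the kernel is. The step (1.1) compresses this measure by a factor of only $1+O(a_n)$. The relative entropy of $(X_n,\xi_{n-1})$ therefore grows at most like $t_n$, and this limits how long the noise can be held away from equilibrium.

The closest antecedents are Anosov's averaging theorem [9] and Kifer's version for difference equations [10]. They use invariant measures that vary smoothly to obtain averaging for most initial conditions, with deterministic fast motion, a constant small parameter and a bounded time interval. Our Theorem 2(i) is a counterpart for measurable Markov kernels. With decreasing gains the compression accumulates without bound along a single run. Our main result, Theorems 4 and 5, identifies the gains which can absorb it.

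Section 2 begins with a theorem which contains the Euclidean case of [1, Theorem 1]. We then verify its conditions for measurable kernels which are ergodic for almost every $x$, and obtain convergence w.p.1 for small gains. Section 3 gives the explicit gain condition under a weak Poincaré inequality and proves it sharp. Section 4 has two examples. The convergence results after Theorem 1 need a bound on the compression and an absolutely continuous initial law, neither of which is assumed in [1]. Projected algorithms are not treated.

## 2. Limit Theorems without a Mixing Condition

Let $H\subset\mathbb R^r$ be compact and let $S$ be a complete separable metric space. Put $Z_n=(X_n,\xi_{n-1})$ and $Y_n=(X_n,\xi_n)$. Write $\mathbb E_n$ for expectation given $Z_0,\dots,Z_n$. For $\phi$ on $H\times S$, set

$$P\phi(x,\xi)=\int\phi(x,\xi')P_x(\xi,d\xi'),\qquad \Pi\phi(x)=\int\phi(x,\xi')\pi_x(d\xi').$$

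**Assumptions.** Conditions (A2.3) to (A2.5) are used only in Theorem 1. They will afterwards be derived from other hypotheses.

**A2.1.** $X_n\in H$ for all $n$, and $f$ is Borel with $|f|\le M$. The law of $\xi_n$ given $Z_0,\dots,Z_n$ is $P_{X_n}(\xi_{n-1},\cdot)$, for a kernel which is Borel in $(x,\xi)$. The probabilities $\pi_x$ are Borel in $x$, and $\pi_xP_x=\pi_x$.

**A2.2.** The gains are deterministic, $0<a_n\to0$, and $t_n\to\infty$.

**A2.3.** There are compact sets $K_1\subset K_2\subset\cdots$ in $H\times S$ and an integer $c\ge0$ such that $F=P^{c+1}f$, $\bar f$ and $(x,\xi)\mapsto P_x(\xi,\cdot)$ have continuous restrictions to each $K_i$. Measures carry the weak topology.

**A2.4.** For each $x$, any $P_x$-invariant probability carried by $\{\xi:(x,\xi)\in\bigcup_iK_i\}$ equals $\pi_x$.

**A2.5.** $\sup_n\mathbb P\{Z_n\notin K_i\}\to0$ as $i\to\infty$, and $\chi_n:=\mathbb E|\mathbb E_nf(Y_{n+c})-F(Z_n)|\to0$. (If $c=0$, then $\chi_n=0$.)

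**A2.6.** For each $T$, $\sum_{k:\,t_n\le t_k\le t_n+T}|a_{k+1}-a_k|\to0$.

**Remark on the assumptions.** The hypotheses of [1, Theorem 1], for Euclidean $H$, imply all of these. Take $K_i=H\times S_i$, where the compact sets $S_i$ come from the tightness of the noise. Tightness and uniqueness of the invariant measures, with the Feller property, make $\pi_x$ weakly continuous. Hence $\bar f=\Pi F$ is continuous. The locally uniform limit in condition (A2.7) of [1] gives $\chi_n\to0$. The conditional tightness assumption (A2.8) of [1] is not needed.

Let $x^n(\cdot)$ be the piecewise linear function with value $X_k$ at $t_k-t_n$, $k\ge n$. Define

$$\Delta_n(T)=\max_{j\ge n:\ t_j\le t_n+T}\Big|\sum_{k=n}^{j-1}a_k\big(f(Y_k)-\bar f(X_k)\big)\Big|.$$

Suppose that $\Delta_n(T)\to0$ w.p.1 for each $T$, and that $\bar f$ is continuous. Then w.p.1 every limit point of the equicontinuous sequence $\{x^n(\cdot)\}$ solves (1.2). This is the usual probability one form of the ODE method [2]. Solutions of (1.2) are always meant in the integral sense.

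**Theorem 1.** *Under (A2.1) to (A2.6), $\mathbb E\Delta_n(T)\to0$ for each $T$. The sequence $\{x^n(\cdot)\}$ is tight, and each of its weak limits solves (1.2) w.p.1.*

**Proof.** *Step 1.* Fix numbers $\epsilon_i\to0$ and $\delta>0$. Let $\mathcal M$ be the set of subprobability measures $\mu$ on $H\times S$ with $\mu(K_i^c)\le\epsilon_i$ for all $i$. We show that some bounded Lipschitz function $u$ satisfies

$$\int|F-\bar f-(u-Pu)|\,d\mu\le\delta\quad\text{for all }\mu\in\mathcal M.\tag{2.1}$$

It suffices to treat one component of $F$.

By Prokhorov's theorem, $\mathcal M$ and $\mathcal N=\mathcal M-\mathcal M$ are convex and weakly compact. Suppose $\phi$ is bounded, Borel, and continuous on each $K_i$. Then $\nu\mapsto\int\phi\,d\nu$ is continuous on $\mathcal N$, since replacing $\phi$ by a Tietze extension of $\phi|_{K_i}$ changes the integral by at most $4\epsilon_i\|\phi\|_\infty$. By (A2.3), this applies to $F-\bar f-u+Pu$ for every bounded Lipschitz $u$.

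The minimax theorem [11] allows inf and max to be exchanged for a function which is affine in each variable and continuous in the maximizing one, when the latter ranges over a compact convex set. Thus

$$\inf_u\max_{\nu\in\mathcal N}\int(F-\bar f-u+Pu)\,d\nu=\max_{\nu\in\mathcal N}\inf_u\int(F-\bar f-u+Pu)\,d\nu .$$

The infimum on the right is $-\infty$ unless $\nu P=\nu$. If $\nu P=\nu$, then $\nu^\pm P\ge\nu^\pm$ with equal total masses, so both $\nu^\pm$ are invariant. Since $P$ does not change $x$, almost all conditional laws of $\nu^\pm$ given $x$ are $P_x$-invariant. They are carried by the sections of $\bigcup K_i$, so by (A2.4) they equal $\pi_x$. As $\Pi F=\bar f$, the integral is zero.

Both sides are therefore zero. Choose $u$ for which the maximum on the left is at most $\delta$. To get (2.1), take $\nu$ to be $\mu$ multiplied by the sign of the integrand.

*Step 2.* Consider indices $n\le k<N$ such that $t_N-t_n\le T$ and the law of each $Z_k$ is in $\mathcal M$. Suppose that

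$$\eta:=\max_{n\le k<N}a_k+\sum_{k=n}^{N-2}|a_{k+1}-a_k|\le1.$$

We claim that

$$\mathbb E\max_{n\le j\le N}\Big|\sum_{k=n}^{j-1}a_k\big(f(Y_k)-\bar f(X_k)\big)\Big|\le\delta T+C\sqrt\eta+T\max_{n\le k<N}\chi_k,\tag{2.2}$$

where $C$ depends only on $u,M,c,T$. As in the Poisson equation method [5], write

$$\begin{aligned}f(Y_k)-\bar f(X_k)={}&[f(Y_k)-f(Y_{k+c})+u(Z_k)-u(Z_{k+1})]+[u(Z_{k+1})-u(Y_k)]\\&+[f(Y_{k+c})-\mathbb E_kf(Y_{k+c})+u(Y_k)-Pu(Z_k)]\\&+[\mathbb E_kf(Y_{k+c})-F(Z_k)]+(F-\bar f-u+Pu)(Z_k).\end{aligned}$$

The first bracket is a difference of consecutive terms of a bounded sequence. By summation by parts it contributes $O(\eta)$. The second is at most $\mathrm{Lip}(u)Ma_k$ in norm. The third is a bounded martingale difference along each residue class modulo $c+1$. Since $\sum a_k^2\le\eta T$, Doob's inequality bounds its contribution by $O(\sqrt\eta)$. The last two terms have mean norm at most $\chi_k$ and $\delta$. This proves (2.2).

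Now take $\epsilon_i=\sup_n\mathbb P\{Z_n\notin K_i\}$. Letting $n\to\infty$ and then $\delta\to0$ gives $\mathbb E\Delta_n(T)\to0$.

*Step 3.* The $x^n(\cdot)$ are uniformly bounded and $M$-Lipschitz, hence tight. Let $x(\cdot)$ be a weak limit, and let $\hat x^n$ be the piecewise constant version of $x^n$. By Step 2,

$$\mathbb E\Big|x^n(t)-x^n(0)-\int_0^t\bar f(\hat x^n(s))\,ds\Big|\to0 .$$

The projection $H_i$ of $K_i$ on $H$ is compact, and $\bar f$ is continuous on it. Extend $\bar f|_{H_i}$ to a continuous $\bar f_i$ on $\mathbb R^r$ with $|\bar f_i|\le M$. We have $\mathbb P\{\hat x^n(s)\notin H_i\}\le\epsilon_i$, and the same holds for $x(s)$ because $H_i$ is closed. Replace $\bar f$ by $\bar f_i$, pass to the limit, and change back. This gives

$$\mathbb E\Big|x(t)-x(0)-\int_0^t\bar f(x(s))\,ds\Big|\le4Mt\epsilon_i .$$

Let $i\to\infty$. Q.E.D.

**Measurable kernels.** Since the $K_i$ need not be products, Lusin's theorem supplies (A2.3) for any Borel kernel. What must be shown is that the process stays in these sets. Fix a probability $\lambda$ on $H$, normally normalized Lebesgue measure, and put

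$$m(dx\,d\xi)=\lambda(dx)\pi_x(d\xi),\qquad\Psi_a(x,\xi)=(x+af(x,\xi),\xi).$$

**A2.7.** There is $\bar a>0$ such that, for $0<a\le\bar a$, the restriction of $m\circ\Psi_a^{-1}$ to $H\times S$ has a density $J_a$ with respect to $m$. All gains are at most $\bar a$. The law of $Z_0$ has a density $\rho$ with respect to $m$.

**A2.8.** $\pi_x$ is ergodic for $P_x$ for $\lambda$-almost every $x$. There are $\theta\ge2\bar a$ and $B<\infty$ with $\int J_a^{\theta/a}\,dm\le B$ for $0<a\le\bar a$.

The conditions on $J_a$ do not involve the kernel. Lemma 3 below gives a simple way to check them.

**Theorem 2.** *Assume (A2.1), (A2.7) and (A2.8).*

*(i) Let $a_n\equiv a$, keep $\rho$ fixed, and let $x^a(\cdot)$ interpolate $X_n$ linearly at the times $na$. Then $\{x^a(\cdot)\}$ is tight, and each weak limit as $a\to0$ solves (1.2) w.p.1.*

*(ii) There is a positive nonincreasing function $\alpha$, tending to zero and depending neither on $\rho$ nor on the gains, with the following property. If the gains are nonincreasing, satisfy (A2.2), and obey $a_n\le\alpha(t_n)$ for large $n$, then $\Delta_n(T)\to0$ w.p.1 for each $T$.*

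Gains as in (ii) always exist. For example, define $a_n=\min(\bar a,\alpha(t_n))$ recursively. If $t_n$ were bounded, then $a_n$ would be bounded below, which is impossible.

**Proof.** Let $\{\phi_j\}$ be a countable measure determining family of bounded continuous functions on $S$. Let $G$ be the Borel set of $(x,\xi)$ at which

$$N^{-1}\sum_{k<N}P_x^k\phi_j(\xi)\to\int\phi_j\,d\pi_x\quad\text{for all }j.$$

By the ergodic theorem, $m(G)=1$. By bounded convergence, a $P_x$-invariant probability carried by the $x$-section of $G$ equals $\pi_x$. Lusin's theorem gives increasing compact sets $K_i\subset G$ which satisfy (A2.3) with $c=0$ and have $m(K_i^c)\le e^{-i}$. They also satisfy (A2.4).

Suppose first that $\rho$ is bounded. Let $\mathcal H_n$ be the relative entropy of the law of $Z_n$ with respect to $m$, and assume inductively that it is finite. Relative entropy does not increase when the same kernel or map is applied to both measures. Since $mP=m$ and $Z_{n+1}=\Psi_{a_n}(Y_n)\in H\times S$, the law of $Z_{n+1}$ has a density $\rho'$ with

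$$\int\rho'\log(\rho'/J_{a_n})\,dm\le\mathcal H_n .$$

Put $q=a_n/\theta\le1/2$. The inequality $\rho'v\le\rho'\log\rho'+e^v$, with $v=q^{-1}\log J_{a_n}$, gives

$$(1-q)\rho'\log\rho'\le\rho'\log(\rho'/J_{a_n})+qJ_{a_n}^{1/q}.$$

Integrating, $(1-q)(\mathcal H_{n+1}+B)\le\mathcal H_n+B$. Hence $\mathcal H_n\le(\mathcal H_0+B)e^{2t_n/\theta}$. For any Borel set $A$ we have $\mathcal H_n\ge\mathbb P\{Z_n\in A\}\log(1/m(A))-\log2$. Therefore

$$\mathbb P\{Z_n\notin K_i\}\le\big[(\mathcal H_0+B)e^{2t_n/\theta}+\log2\big]/i.\tag{2.3}$$

For general $\rho$, condition on $\{\rho(Z_0)\le j\}$. This preserves (A2.1) and makes the initial density bounded, and the probability of the event tends to one as $j\to\infty$. By (2.3), $\mathbb P\{Z_n\notin K_i\}\to0$ uniformly over all gains and all $n$ with $t_n\le T$. Now (2.2), with $\eta=a$, and Step 3 above prove (i).

For (ii), the same conditioning lets us assume $\mathcal H_0<\infty$. For each integer $p\ge0$, let $C_p$ be the constant in (2.2) for $T=2$, $\delta=2^{-p}$ and

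$$\epsilon_i=\big[(p+B)e^{2(p+1)/\theta}+\log2\big]/i.$$

Choose $\alpha_p\downarrow0$ with $0<\alpha_p\le1/2$ and $C_p\sqrt{2\alpha_p}\le2^{-p}$. Set $\alpha(t)=\alpha_{\lfloor t\rfloor}$.

For large $p$, (2.3) shows that (2.2) applies to the block $\{k:p\le t_k<p+1\}$, with $\eta\le2\alpha_p$. The maximal partial sum over this block then has mean at most $3\cdot2^{-p}$. These maxima tend to zero w.p.1, and each sum in $\Delta_n(T)$ meets at most $T+2$ blocks. Q.E.D.

**Lemma 3.** *Let $H$ have positive volume, let $\lambda$ be normalized Lebesgue measure, and let $|f|\le M$. Suppose that $\pi_x(d\xi)=p(x,\xi)\nu_0(d\xi)$, with $p>0$ Borel and $\nu_0$ $\sigma$-finite. Suppose also that, for some $L_1\ge0$, some Borel $V$ and all $x,x',\xi$,*

$$|\log p(x,\xi)-\log p(x',\xi)|\le V(\xi)|x-x'|,\qquad\langle f(x,\xi)-f(x',\xi),x-x'\rangle\ge-L_1|x-x'|^2 .$$

*Then, for $aL_1\le1/2$, the density $J_a$ exists and $J_a\le\exp[a(2rL_1+MV)]$.*

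**Proof.** Fix $\xi$. The map $x\mapsto x'=x+af(x,\xi)$ multiplies distances by at least $1-aL_1$. So it carries Lebesgue measure on $H$ to a measure with density at most $(1-aL_1)^{-r}\le e^{2raL_1}$. Also $p(x,\xi)\le e^{aMV(\xi)}p(x',\xi)$ when $x'\in H$. Combine these bounds and integrate with respect to $\nu_0$. Q.E.D.

Thus the bound in (A2.8) holds, for small $\bar a$, whenever $V$ has a finite exponential moment under $m$. For instance, let $\xi_n=\xi_{n-1}+\omega(X_n)$ modulo 1, where $\omega$ is Borel and irrational almost everywhere. Take $\pi_x$ to be Lebesgue measure and $f$ uniformly Lipschitz in $x$. Then (A2.8) holds, although this noise does not mix and its invariant measure may be nonunique for a dense set of $x$.

## 3. The Sharp Condition on the Gains

The function $\alpha$ in Theorem 2 is not explicit. Given a rate of mixing, we now replace it by an explicit condition. Write $\|\cdot\|$ for the norm of $L^2(m)$.

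**A3.1.** There is $L\ge0$ with $J_a\le e^{La}$ for $0<a\le\bar a$.

**A3.2.** There is a nondecreasing $R:[0,\infty)\to[1,\infty)$ such that, for all bounded Borel $\phi$ and all $s\ge0$,

$$\|\phi-\Pi\phi\|^2\le R(s)\big(\|\phi\|^2-\|P\phi\|^2\big)+e^{-s}\|\phi\|_\infty^2 .$$

**Remark on (A3.1) and (A3.2).** Lemma 3 gives (A3.1) when $V$ is bounded. Condition (A3.2) is a weak Poincaré inequality in the sense of [12], [13], integrated over $x$. It allows subgeometric mixing, and it allows the mixing to degenerate at some $x$. It holds with $R\equiv(1-\gamma^2)^{-1}$ if, for some $\gamma<1$,

$$\|P\phi-\Pi\phi\|\le\gamma\|\phi-\Pi\phi\|\quad\text{for all }\phi.\tag{3.1}$$

**Theorem 4.** *Assume (A2.1), (A2.2), (A2.7), (A3.1) and (A3.2). If*

$$a_nt_nR(\kappa t_n)\to0\quad\text{for every }\kappa>0,\tag{3.2}$$

*then $\Delta_n(T)\to0$ w.p.1 for each $T$.*

The gains need not be monotone, of bounded variation, or square summable.

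**Proof.** By conditioning on $Z_0$ as before, assume that $\rho$ is bounded. Let $g$ be real and Borel, with $|g|\le1$ and $\Pi g=0$. Let $\beta_0,\dots,\beta_{N-1}\in[-1,1]$, and put $\Lambda=\sum|\beta_k|$. We first prove

$$\mathbb E\exp\sum_{k<N}\beta_kg(Y_k)\le\|\rho\|(1+4\Lambda)^{1/2}\exp\Big[\tfrac12Lt_N+15R(4\Lambda)\sum_{k<N}\beta_k^2\Big].\tag{3.3}$$

Bounding exponential moments through $L^2$ norms is a standard device for a fixed chain [14]. Here it is applied on $H\times S$, and the feedback costs only the term $Lt_N/2$.

Extend functions on $H\times S$ by zero outside this set. Put $\phi_N=1$ on $H\times S$, and define backwards

$$\psi_k=\phi_{k+1}\circ\Psi_{a_k},\qquad h_k=e^{\beta_kg}\psi_k,\qquad\phi_k=Ph_k .$$

By (A2.1), the left side of (3.3) equals $\int\rho\,\phi_0\,dm$. Also $0\le h_k\le e^\Lambda$, and (A3.1) gives $\|\psi_k\|^2\le e^{La_k}\|\phi_{k+1}\|^2$.

Drop the index $k$. Since $\Pi g=0$,

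$$\Big|\int gh^2dm\Big|=\Big|\int g\,\big(h^2-(\Pi h)^2\big)dm\Big|\le2\|h\|\,\|h-\Pi h\| .$$

Since $\psi^2=e^{-2\beta g}h^2\ge(1-2\beta g)h^2$, it follows that

$$\|h\|^2\le\|\psi\|^2+4|\beta|\,\|h\|\,\|h-\Pi h\|.\tag{3.4}$$

Write $R=R(4\Lambda)$ and $\mathcal D=\|h\|^2-\|Ph\|^2$. By (A3.2), $\|h-\Pi h\|\le\sqrt{R\mathcal D}+e^{-\Lambda}$. So the last term of (3.4) is at most $\mathcal D+4R\beta^2\|h\|^2+4|\beta|$. Subtract $\mathcal D$ from both sides, and use $4\|h\|^2\le4e^2\|\psi\|^2\le30\|\psi\|^2$. The result is

$$\|\phi_k\|^2\le\exp(La_k+30R\beta_k^2)\,\|\phi_{k+1}\|^2+4|\beta_k| .$$

Iteration and the Schwarz inequality give (3.3).

Now fix $\delta\in(0,1)$, and put $Q=(L+1)/\delta^2$ and $W_i=\{k:i\delta\le t_k<(i+1)\delta\}$. For large $i$, the block $W_i$ is nonempty and its gains sum to at most $2\delta$. Moreover $N=1+\max W_i$ satisfies $t_N\le(i+2)\delta$.

Take $\beta_k=\pm Qi\delta a_k$ on $W_i$, with one common sign, and $\beta_k=0$ elsewhere. For large $i$ and $k\in W_i$, we have $|\beta_k|\le Qa_kt_k\le1$ and $\Lambda\le2Qt_k$. By (3.2),

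$$R(4\Lambda)\sum\beta_k^2\le Q^2i\delta\sum_{k\in W_i}a_k\,\big[a_kt_kR(8Qt_k)\big]=o(i).$$

Hence (3.3) and Chebyshev's inequality give

$$\mathbb P\Big\{\Big|\sum_{k\in W_i}a_kg(Y_k)\Big|>\delta^2\Big\}\le\exp\big[-(L+1)i\delta+\tfrac12Li\delta+o(i)\big].$$

This is summable in $i$, so w.p.1 all but finitely many block sums are at most $\delta^2$ in absolute value.

A range of indices of time length at most $T$ consists of at most $T/\delta$ complete blocks and parts of two others. So, w.p.1 and for large $n$,

$$\Big|\sum_{k=n}^{j-1}a_kg(Y_k)\Big|\le(T+4)\delta\quad\text{whenever }t_n\le t_j\le t_n+T.$$

Let $\delta\to0$ along a sequence, and take for $g$ the components of $(f-\bar f)/(2M)$. Q.E.D.

**Extension to jumps in $f$.** A downward jump of $f(\cdot,\xi)$ folds the $x$ space, and then (A3.1) fails. Replace (A3.1) and (A3.2) by (3.1) and the conditions

$$J_a\le\bar J,\qquad\gamma^2\bar J<1,\qquad\Pi\big[(J_a-1)^+\big]\le La,\tag{3.5}$$

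for some constant $\bar J\ge1$. *Then the conclusion of Theorem 4 holds whenever $a_nt_n\to0$.*

To prove this, choose $\eta>0$ so that $\zeta=1-\gamma^2-(1+\eta)(\bar J-1)\gamma^2>0$. Put $v=\|h-\Pi h\|$. Use $\|Ph\|^2\le\|h\|^2-(1-\gamma^2)v^2$, and integrate the inequality

$$(Ph)^2\le(1+\eta^{-1})(\Pi h)^2+(1+\eta)(Ph-\Pi h)^2$$

against $(J_a-1)^+dm$. This gives

$$\int J_a(Ph)^2dm\le\big[1+(1+\eta^{-1})La\big]\|h\|^2-\zeta v^2 .$$

For $h=h_k$ and $a=a_{k-1}$, the left side is $\|\psi_{k-1}\|^2$. By (3.4), $\|h\|^2-\zeta v^2\le\|\psi_k\|^2+4\beta_k^2\|h\|^2/\zeta$. Therefore, for some constant $C$,

$$\|\psi_{k-1}\|^2\le\exp[C(a_{k-1}+\beta_k^2)]\,\|\psi_k\|^2 .$$

Since $\|\psi_{N-1}\|\le1$ and $\|\phi_0\|\le e\|\psi_0\|$, the left side of (3.3) is at most $e\|\rho\|\exp[\frac12C(t_N+\sum\beta_k^2)]$. The block argument now applies with $C$ in place of $L$.

**Necessity of (3.2).** Multiplying $R$ by a constant greater than one preserves (A3.2) and does not affect (3.2). We normalize so that $R\ge4$.

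**Theorem 5.** *Let $R\ge4$ be nondecreasing. Let $a_n\downarrow0$ with $\inf(n+1)a_n>0$, and suppose that (3.2) fails. After finitely many initial gains are discarded, there is a system which satisfies all the other hypotheses of Theorem 4, with this $R$, and for which some weak limit of $\{x^n(\cdot)\}$ violates (1.2) with positive probability.*

*In this system, $H$ is a rectangle in $\mathbb R^2$, $\lambda$ is normalized Lebesgue measure, $S=\{-1,1\}$, $f$ is Lipschitz in $x$, and $\rho$ is bounded. For every $x$, the uniform law is the only invariant probability of $P_x$.*

The construction is suggested by Maxwell's demon and the role of memory erasure in it [15]. One coordinate is contracted for a long time. It is then used to record the recent noise on a very fine scale, and the kernel reads the record.

**Proof.** *Step 1: constants.* If $a_n\ge c_0/(n+1)$, then $t_n\ge c_0\log(n+1)$, so $a_n\ge c_0e^{-t_n/c_0}$. Suppose (3.2) fails for $\kappa_0$. Put

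$$\kappa=\max(1,2\kappa_0),\qquad\ell=2/c_0+4\kappa+1,\qquad\bar a=1/(4\ell).$$

Discard the gains exceeding $\bar a$, and renumber. This lowers the times by a constant. So there are $c_1,\tau>0$ such that $a_n\ge c_1e^{-t_n/c_0}$ for all $n$, and

$$a_qt_qR(\kappa t_q)\ge8\tau\quad\text{for infinitely many }q.\tag{3.6}$$

*Step 2: the function $f$.* Let $w_0=1$, $w_{n+1}=(1-2\kappa a_n)w_n$ and $d_n=w_n-w_{n+1}$. Then $e^{-4\kappa t_n}\le w_n\le e^{-2\kappa t_n}$, the $d_n$ decrease, and

$$D_n:=\tfrac14c_1^2e^{-(\ell-1)t_n}\le a_nd_n/4 .$$

Let $I_n=[w_n-d_n/4,\,w_n+d_n/4]$. The gap between $I_n$ and $I_{n+1}$ has length at least $d_n/2$.

Write $x=(z,y)\in H=[0,1+d_0/4]\times[-1,1]$. For numbers $0\le b_n\le D_n$, to be chosen in Step 3, set $f=(f_1,\ \xi-y)$, where

$$f_1(z,\xi)=-2\kappa w_n-\ell(z-w_n)+b_n\xi/a_n\qquad(z\in I_n).$$

Interpolate linearly across the gaps, and put $f_1(0,\xi)=0$. Across the $n$th gap, $f_1$ changes by at most $(2\kappa+\ell/2+1/4)d_n\le\ell d_n$. Also $f_1\to0$ as $z\to0$. So $f$ is $2\ell$-Lipschitz. With $\pi_x$ uniform, Lemma 3 gives the existence of $J_a$ and (A3.1).

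Let $z_0,y_0,\xi_{-1}$ be independent and uniform on $[1-D_0,1+D_0]$, $[-1,1]$ and $S$. As long as $z_n\in I_n$, the error $e_n=z_n-w_n$ satisfies

$$e_{n+1}=(1-\ell a_n)e_n+b_n\xi_n.\tag{3.7}$$

*Step 3: the recording windows.* We choose windows $[p,q)$ one after another. Let $q'$ be the right end of the preceding window, with $q'=0$ at the start. Take $q$ as in (3.6), and let $p$ be the largest index with $t_q-t_p\ge\tau$. For $p\le n<q$, put

$$\epsilon_n=\min\{1/6,\ a_nt_q/(8\tau)\}.$$

Then $a_n/\epsilon_n=\max(6a_n,8\tau/t_q)$ is nonincreasing on the window. Choose $q$ so large that $p>q'$, $t_q-t_p\le2\tau$, and

$$a_p/\epsilon_p\le1/\ell,\qquad I_p\subset[0,e^{-\kappa t_q}],\qquad D_pe^{-(t_p-t_{q'})}\le D_qe^{-t_q/2}.\tag{3.8}$$

This is possible because $t_q-t_p$ stays bounded as $q\to\infty$. On the window,

$$\epsilon_n\ge\min\{1/6,\ 1/R(\kappa t_q)\},\qquad\sum_{n=p}^{q-1}\epsilon_n\le t_q/4.\tag{3.9}$$

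For $p\le n<q$, define

$$B_q=D_q,\qquad B_n=B_{n+1}\frac{1-\epsilon_n}{1-\ell a_n},\qquad b_n=\epsilon_nB_{n+1}.$$

Outside the windows, put $b_n=0$. By (3.8), $\epsilon_n\ge\ell a_n$. Hence $B_n\le D_q\le D_n$ and $b_n\le D_n$. By (3.9), $B_p\ge D_q\prod(1-\epsilon_n)\ge D_qe^{-t_q/2}$.

We check by induction that $|e_n|\le D_n$ for all $n$, whatever values the noise takes. Between windows, (3.7) multiplies $|e_n|/D_n$ by at most $e^{-a_n}$ at step $n$. So $|e_{q'}|\le D_{q'}$ and (3.8) give $|e_p|\le B_p$. Within the window, $v_n=e_n/B_n$ satisfies

$$v_{n+1}=(1-\epsilon_n)v_n+\epsilon_n\xi_n.\tag{3.10}$$

Thus $|v_n|\le1$ for $p\le n\le q$, which completes the induction. In particular $z_n\in I_n$ and $X_n\in H$ for all $n$.

*Step 4: the kernel.* Let $P_x$ change the sign of $\xi$ with probability $\varphi(z)$, where

$$\varphi(w_n+vB_n)=\epsilon_n(1-v/4)\quad\text{for }|v|\le1\text{ and }n\text{ in a window},$$

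and $\varphi=1/2$ elsewhere. Since $0<\varphi\le1/2$, the uniform law is the unique invariant probability.

At a fixed $x$,

$$\Pi(\phi^2)-\Pi\big((P\phi)^2\big)=4\varphi(1-\varphi)\operatorname{Var}_{\pi_x}\phi\ge2\varphi\operatorname{Var}_{\pi_x}\phi .$$

Let $z\ge e^{-s}$. Either $\varphi(z)=1/2$, or $z\in I_n$ for some $n$ in a window, in which case $s\ge\kappa t_q$ by (3.8). In the second case, (3.9) and $R\ge4$ give $2\varphi(z)\ge3\epsilon_n/2\ge1/R(s)$. So $2\varphi(z)\ge1/R(s)$ in both cases. The set $\{z<e^{-s}\}$ has $\lambda$-measure at most $e^{-s}$. Integration over $x$ proves (A3.2).

*Step 5: the bias.* For $p\le n\le q$, put $U_n=(6+v_n)\xi_{n-1}$, so that $|U_n|\le7$. For $p\le n<q$, the definition of the kernel and (3.10) give

$$\mathbb E_n\xi_n=(1-2\epsilon_n+\epsilon_nv_n/2)\,\xi_{n-1},\qquad U_{n+1}=\big(6+(1-\epsilon_n)v_n\big)\xi_n+\epsilon_n .$$

Since $\epsilon_n\le1/6$, it follows that

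$$\begin{aligned}\mathbb E_nU_{n+1}-U_n&=\epsilon_n\Big[1-12\xi_{n-1}+\big(2\epsilon_nv_n+\tfrac12(1-\epsilon_n)v_n^2\big)\xi_{n-1}\Big]\\&\ge\epsilon_n\big[\tfrac14-12\xi_{n-1}\big].\end{aligned}$$

Multiply by $a_n/\epsilon_n$, take expectations, and sum over the window. By summation by parts, the left side is at most $14a_p/\epsilon_p$, which tends to zero along the windows. Also $|\sum_{n=p}^{q-1}a_n(\xi_n-\xi_{n-1})|\le2a_p$. Hence

$$\mathbb E\Big[y_q-y_p+\sum_{n=p}^{q-1}a_ny_n\Big]=\sum_{n=p}^{q-1}a_n\mathbb E\xi_n\ge\frac{\tau}{48}-o(1).$$

As $t_q-t_p\to\tau$, every weak limit of $x^p(\cdot)$ along the windows satisfies

$$\mathbb E\Big[y(\tau)-y(0)+\int_0^\tau y(s)\,ds\Big]\ge\frac\tau{48}.$$

But the second component of (1.2) is $\dot y=-y$, for which the bracket is zero. Q.E.D.

**Remark on the thresholds.** For bounded $R$ and nonincreasing gains, (3.2) is equivalent to $a_n=o(n^{-1/2})$. Indeed $na_n^2\le a_nt_n$, while $a_n=o(n^{-1/2})$ implies $t_n=o(n^{1/2})$. For $R(s)=C(1+s)^d$ and $a_n\asymp n^{-\beta}$, with $0<\beta\le1$, it is equivalent to $\beta>(1+d)/(2+d)$.

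**Remark on the initial law.** The density in (A2.7) cannot be dispensed with, even when (3.2) holds. Take any $a_n\downarrow0$ with $\inf(n+1)a_n>0$. Use the construction of Steps 1 and 2 with $\kappa=1$, omitting (3.6), but start at $z_0=1$ and take $b_n=3^{-n-1}D_0\prod_{k\le n}(1-\ell a_k)$. Then

$$e_n=D_0\prod_{k<n}(1-\ell a_k)\sum_{k<n}3^{-k-1}\xi_k .$$

So $z_n\in I_n$, and $z_n$ determines $\xi_{n-1}$ for $n\ge1$. At the countably many possible values of these $z_n$, put $\varphi=1/4$ if $\xi_{n-1}=1$ and $\varphi=3/4$ if $\xi_{n-1}=-1$. Put $\varphi=1/2$ elsewhere. Then (A3.2) holds with $R\equiv1$. Yet $\mathbb E_n\xi_n=1/2$ for all $n\ge1$, and the limit equation for $y$ is $\dot y=1/2-y$.

## 4. Examples

**4a. Likelihood maximization with a switched sampler.** Let $\pi_x(d\xi)$ be proportional to $e^{\langle x,\sigma(\xi)\rangle}\nu_0(d\xi)$, where $\nu_0$ is a probability and $|\sigma|\le1$. Given an observed statistic $\sigma_0$ with $|\sigma_0|\le1$ and a penalty $\mu>0$, consider

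$$X_{n+1}=X_n+a_n\big(\sigma_0-\sigma(\xi_n)-\mu X_n\big),\qquad a_n\le1/(2\mu).\tag{4.1}$$

This is a penalized form of the algorithm of Younes [16]. The sampler $P_x$ must preserve $\pi_x$. Its proposal or blocking scheme may be selected by any Borel function of $x$.

The ball $H=\{|x|\le2/\mu\}$ is invariant, and Lemma 3 applies with $V=2$ and $L_1=\mu$. Let $X_0$ have a density on $H$, and let $\xi_{-1}$ be independent of it with law $\nu_0$. The field $\bar f$ is the gradient of the penalized log likelihood, which is strongly concave. So the solutions of (1.2) converge to its maximizer $x^*$, uniformly over $H$.

Under (A2.2), it follows that $X_n\to x^*$ w.p.1 in either of two cases. The first is that the samplers are ergodic for almost every $x$ and the gains are as in Theorem 2(ii). The second is that (A3.2) and (3.2) hold. Neither case needs a drift function, compactness of $S$, or any comparison of $P_x$ with $P_{x'}$.

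**4b. An adaptive threshold.** A one bit quantizer compares a signal $\sigma(\xi_n)\in[0,1]$ with a threshold $X_n$. To make a fraction $q\in(0,1)$ of the samples fall below the threshold, one uses

$$X_{n+1}=X_n+a_n\big(q-I\{\sigma(\xi_n)\le X_n\}\big),\qquad a_n\le1.\tag{4.2}$$

The interval $H=[-1,2]$ is invariant. For a fixed geometrically ergodic kernel, this recursion is treated in [6]. Suppose instead that feedback changes the kernel in an arbitrary Borel way while preserving a law $\pi$. Assume that $\sigma$ has a density bounded by $C$ under $\pi$, and that (3.1) holds with $\gamma<1/\sqrt2$.

The map $x\mapsto x+af(x,\xi)$ is a translation on each side of $\sigma(\xi)$. Hence $J_a\le1+I\{|x-\sigma(\xi)|\le a\}$, and (3.5) holds with $\bar J=2$ and $L=2C$. Suppose that $Z_0$ has a density with respect to $dx\,\pi(d\xi)$, that (A2.2) holds, and that $a_nt_n\to0$. By the extension of Theorem 4, w.p.1 every limit of $\{x^n(\cdot)\}$ solves

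$$\dot x=q-\pi\{\sigma\le x\}.$$
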